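# The Information Lost by Cox's Partial Likelihood, for Every Prior and in Any Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Bayesian inference in the proportional hazards model when the likelihood is replaced by Cox's partial likelihood. We measure the cost of this replacement by the expected Kullback–Leibler divergence from the posterior of an oracle who knows the baseline hazard. For every prior under which the log relative risks are bounded by $B$, every design, and every censoring pattern, the cost is at most of order $(1+B)\log^2 n$. The dimension plays no role, and neither smoothness nor posterior consistency is needed. We also determine the worst case. It is asymptotic to $\log^2 n/(8\log\log n)$ under bounded follow-up, and to $B\log^2 n/(2\pi^2)$ under unlimited follow-up when $B$ diverges more slowly than any power of $n$. As applications, the default CoxBART procedure loses $O(\log^3 n)$ nats however many predictors there are, and Bayesian ridge Cox regression is asymptotically Bayes optimal and calibrated for arbitrary high-dimensional designs.

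## 1 Introduction

We consider inference about the regression function $g$ in the proportional hazards model $S(t\mid x)=\exp\{-\Lambda(t)e^{g(x)}\}$ from $n$ right-censored observations. The partial likelihood (Cox, 1972, 1975) eliminates the cumulative baseline hazard $\Lambda$ by recording who failed from each risk set and discarding when the failures occurred. The CoxBART model of Linero et al. (2021) combines it with a tree ensemble prior on $g$. Those authors motivate the resulting pseudo-posterior through an improper, data-dependent prior on $\Lambda$. Their theory concerns a different model, which uses the full likelihood and is centered on a prior guess of the hazard.

This leaves a basic question: how much does a flexible Bayesian procedure give up by using the partial likelihood? Equivalently, how much is even a perfect guess of the baseline hazard worth? A satisfactory answer should have the following properties.

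(i) It should apply to any prior, including priors on more parameters than there are subjects.

(ii) It should allow censoring to depend on the covariates in any way.

(iii) It should compare the partial likelihood with the strongest competitor, the exact posterior given the true $\Lambda$.

(iv) It should be sharp.

We give such an answer. Let $\Delta$ be the expected Kullback–Leibler divergence between the oracle posterior and the partial-likelihood posterior. We show that $\Delta$ is at most an absolute constant times $\{1+E\max_i|g(X_i)|\}\log^2 n$. Over all designs, censoring patterns, and priors with $|g|\le B$, the largest value of $\Delta$ is asymptotic to
$$
\frac{\log^2 n}{8\log\log n}\quad\text{(bounded follow-up, $B$ fixed)},\qquad \frac{B\log^2 n}{2\pi^2}\quad\text{(unlimited follow-up, $B\to\infty$, $B=n^{o(1)}$)}.
$$
These are totals for the whole sample. For comparison, the information that a sample carries about a Hölder function typically grows as a power of $n$.

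The discarded data consist of up to $n$ waiting times, each with a rate that depends on $g$. Censoring can make this rate very irregular as a function of time. Our main observation is that, for each fixed $t$, the subjects whose *potential* censoring times are at least $t$ form a cohort that is fully observed before $t$. On the time scale $\Lambda$, their expected failure rate is a Laplace transform. It can therefore be extrapolated to time $t$ very accurately, without estimating $g$ at all.

### 1.1 Related Methods

Efron (1977) and Oakes (1977) computed the Fisher information lost by the partial likelihood for a fixed number of coefficients, and Jullum and Hjort (2019) give further comparisons with parametric models. Semiparametric efficiency in that setting is due to Begun et al. (1983); see also Wong (1986). For related work on rank likelihoods, see Kalbfleisch and Prentice (1973), Bickel and Ritov (1997), and Hoff and Basu (2026). In the proportional regime, Ye et al. (2022) and Massa and Coolen (2024) study maximum partial likelihood estimators under Gaussian designs.

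Kalbfleisch (1978) and Sinha et al. (2003) recover the partial likelihood from particular diffuse priors on $\Lambda$, while Bissiri et al. (2016) treat it as a loss function. Kim (2006) and Miller (2021) prove finite-dimensional Bernstein–von Mises theorems for the full and the partial-likelihood posteriors, respectively. We know of no published bound on the loss that is uniform over priors and censoring patterns.

Several of our tools are borrowed. Bounding information by the redundancy of a code follows Haussler and Opper (1997) and Yang and Barron (1999). Gao et al. (2010) showed that Laplace transforms have metric entropy of order $\log^2(1/\epsilon)$, which suggests the order $\log^2 n$ when there is no censoring. Polynomial kernels and perturbations of a mixing distribution are standard in empirical Bayes theory (Singh, 1979; Polyanskiy and Wu, 2021). Our kernels are reproducing kernels of Müntz spaces (Borwein et al., 1994).

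### 1.2 Outline of the Paper

Section 2 reduces the problem to forecasting the total failure rate. Section 3 states the main theorems, and Section 4 applies them to CoxBART and to high-dimensional linear models. Section 5 discusses limitations. The theorems are proved in the appendix.

## 2 Survival Models Using the Partial Likelihood

The data are $\mathcal D=\{(Y_i,\delta_i,X_i):i\le n\}$, where $Y_i=\min(T_i,C_i)$ and $\delta_i=I(T_i\le C_i)$. We allow $C_i=\infty$. Write $\theta_i=e^{g(X_i)}$ and $\|g\|=\max_i|g(X_i)|$, and let $\Pi$ be a prior on $g$. The following two conditions are assumed throughout.

**Condition R (on the censoring)** The collection $(X_i,C_i)_{i\le n}$ is independent of $g$. Given this collection and $g$, the $T_i$ are independent with survival functions $\exp\{-\theta_i\Lambda(t)\}$.

**Condition H (on the baseline)** The function $\Lambda$ is continuous and nondecreasing on $[0,\infty)$, with $\Lambda(0)=0$ and $\Lambda(\infty)=\infty$.

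We condition on $(X_i,C_i)_{i\le n}$ and treat these as arbitrary constants. Our upper bounds can then be averaged over any distribution for them.

### 2.1 Review of the Partial-Likelihood Posterior

The total risk and the partial likelihood are
$$
R_g(t)=\sum_i\theta_i\,I(Y_i\ge t),\qquad \mathrm{PL}(g)=\prod_{i:\delta_i=1}\frac{\theta_i}{R_g(Y_i)}.
$$
We compare
$$
\Pi_{\rm PL}(dg\mid\mathcal D)\propto \mathrm{PL}(g)\,\Pi(dg)\qquad\text{with}\qquad \Pi_\Lambda(dg\mid\mathcal D)\propto\prod_i\theta_i^{\delta_i}e^{-\theta_i\Lambda(Y_i)}\,\Pi(dg).
$$
The *information loss* is
$$
\Delta(\Pi)=E\,\mathrm{KL}\{\Pi_\Lambda(\cdot\mid\mathcal D)\,\|\,\Pi_{\rm PL}(\cdot\mid\mathcal D)\},
$$
where $g\sim\Pi$ and $\mathcal D$ is drawn from its distribution $P_g$ given $g$.

Applying $\Lambda$ to all times leaves both posteriors unchanged almost surely. From now on we work on this time scale. Thus $T_i$ is exponential with rate $\theta_i$ and is censored at $c_i=\Lambda(C_i)\in[0,\infty]$.

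### 2.2 Completions of the Partial Likelihood

A *completion* is a family of probability distributions for the data of the form $Q_g(d\mathcal D)=\mathrm{PL}(g)\,\nu(d\mathcal D)$, where the measure $\nu$ does not depend on $g$. In such a model the partial likelihood is the exact likelihood. Completions are used only in the analysis, so they may depend on all the $c_i$, including those that are not observed.

**Proposition 1.** *For every prior and every completion, $\Delta(\Pi)\le\int\mathrm{KL}(P_g\|Q_g)\,\Pi(dg)$.*

*Proof.* The right side is the divergence between the joint laws $\Pi(dg)P_g(d\mathcal D)$ and $\Pi(dg)Q_g(d\mathcal D)$. Their conditional laws given $\mathcal D$ are $\Pi_\Lambda$ and $\Pi_{\rm PL}$. By the chain rule, the right side equals $\Delta(\Pi)$ plus the divergence between the two marginal laws of $\mathcal D$. □

We construct completions by replacing the discarded factor in the factorization of Cox (1975). Let $Y_*=\max_iY_i$. A *forecast* is a predictable process $\widehat R(t)$ that does not involve $g$ and lies between two positive constants on $(0,Y_*]$. Its *cost* at $g$ is
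$$
\mathrm{cost}_g(\widehat R)=E_g\int_0^{Y_*}\ell\{R_g(t),\widehat R(t)\}\,dt,\qquad \ell(x,y)=x\log(x/y)-x+y\ge0.
$$

**Proposition 2.** *Given countably many forecasts $\widehat R_a$ and positive weights with $\sum_a\pi_a\le1$, there is a completion such that, for all $g$,*
$$
\mathrm{KL}(P_g\|Q_g)\le\inf_a\{\mathrm{cost}_g(\widehat R_a)+\log(1/\pi_a)\}.
$$

*Proof.* Let $Q_g^a$ be the law under which subject $i$ fails with intensity $\widehat R_a(t)\theta_iI(Y_i\ge t)/R_g(t)$ and is censored at $c_i$. By the likelihood formula for counting processes (Andersen et al., 1993, Section II.7), its density is
$$
\mathrm{PL}(g)\prod_{i:\delta_i=1}\widehat R_a(Y_i)\,\exp\Big\{-\int_0^{Y_*}\widehat R_a(t)\,dt\Big\}.
$$
Hence $\{Q_g^a\}$ is a completion. The density of $P_g$ is the same expression with $R_g$ in place of $\widehat R_a$. Failures have total intensity $R_g$ under $P_g$, so the expected log likelihood ratio is $\mathrm{cost}_g(\widehat R_a)$. Finally, $Q_g=\sum_a\pi_aQ_g^a/\sum_a\pi_a$ is a completion, and $Q_g\ge\pi_aQ_g^a$ for every $a$. □

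## 3 Theoretical Results

### 3.1 Arbitrary Censoring

Our first theorem shows that, at every fixed $g$, the Cox model is close to a single model for which the partial likelihood is exact.

**Theorem 1.** *Let the design, the baseline, and the censoring times be arbitrary.*

*(a) There is an absolute constant $A$ such that, for every $n\ge2$, some completion satisfies*
$$
\mathrm{KL}(P_g\|Q_g)\le A\min\{(1+\|g\|)\log^2n,\ n\log(2+\|g\|)\}\qquad\text{for all }g.
$$
*In particular, $\Delta(\Pi)\le A(1+E_\Pi\|g\|)\log^2n$ for every prior.*

*(b) For each $\epsilon>0$ there are constants $A_\epsilon$ and $n_\epsilon$, depending only on $\epsilon$, such that for $n\ge n_\epsilon$ some completion satisfies*
$$
\mathrm{KL}(P_g\|Q_g)\le\Big\{\frac{(1+\epsilon)\|g\|}{2\pi^2}+A_\epsilon\Big\}\log^2n\qquad\text{for all }g.
$$

### 3.2 Bounded Follow-Up

When the study ends at a fixed time the loss is smaller, and its leading term is universal.

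**Theorem 2.** *Fix $B,\tau\in(0,\infty)$. If $c_i\le\tau$ for all $i$, then some completion satisfies*
$$
\sup_{\|g\|\le B}\mathrm{KL}(P_g\|Q_g)\le\{1+o(1)\}\frac{\log^2n}{8\log\log n},
$$
*where the $o(1)$ term depends only on $n$, $B$, and $\tau$.*

**Remark 1.** The resulting bounds on $\Delta(\Pi)$ also cover every fully Bayesian analysis in which $\Lambda$ is independent of $(g,X,C)$ and satisfies Condition H. The marginal posterior of $g$ is then an average of the laws $\Pi_\Lambda(\cdot\mid\mathcal D)$, while $\Pi_{\rm PL}$ does not involve $\Lambda$. By convexity, its expected divergence from $\Pi_{\rm PL}$ is at most the average of $\Delta(\Pi)$ over the prior on $\Lambda$. So this justification of the partial likelihood does not require a diffuse prior on the baseline.

### 3.3 Sharpness

Let $\Delta_n(B,\tau)$ be the supremum of $\Delta(\Pi)$ over all designs, all censoring times $c_i\le\tau$, and all priors supported on $\{\|g\|\le B\}$.

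**Theorem 3.** *As $n\to\infty$, the following hold.*

*(a) For fixed $B,\tau\in(0,\infty)$,*
$$
\Delta_n(B,\tau)\sim\frac{\log^2n}{8\log\log n}.
$$

*(b) For fixed $B>0$, $\Delta_n(B,\infty)$ is of exact order $\log^2n$. If $B_n\to\infty$ and $\log B_n=o(\log n)$, then*
$$
\Delta_n(B_n,\infty)\sim\frac{B_n\log^2n}{2\pi^2}.
$$

By Proposition 1, the constants $1/8$ and $1/(2\pi^2)$ in Theorems 1 and 2 therefore cannot be improved.

**Remark 2.** In the extremal examples, the $\theta_i$ are independent frailties from an unknown distribution and all subjects share one censoring time. The oracle can learn the frailty distribution and the partial likelihood cannot. This is the identifiability problem that Linero et al. (2021) raise for latent-variable tree models. Theorem 3 shows that, to first order, no covariate structure or censoring pattern causes a larger loss.

## 4 Illustrations

### 4.1 CoxBART

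Let $g$ be a sum of $M$ hard or soft decision trees. A node of depth $d$ splits with probability $\gamma/(1+d)^{\zeta}$, where $0<\gamma<1$ and $\zeta>0$. Given the trees and $\sigma_\mu$, the leaf values have mean zero and variance $\sigma_\mu^2$. The prior on the splitting rules is arbitrary. The default CoxBART prior has this form, with $\sigma_\mu$ half-Cauchy.

**Corollary 1.** *We have $\Delta(\Pi)=O(\log^2n)$ if $\sigma_\mu$ is fixed, and $\Delta(\Pi)=O(\log^3n)$ under the default prior. The constants do not depend on the number of predictors, the design, the censoring, or $\Lambda$.*

*Proof.* A tree has on average $(2\gamma)^d/(d!)^\zeta$ nodes of depth $d$, which is summable. Each tree is bounded by the sum of its absolute leaf values. Hence $E(\|g\|\mid\sigma_\mu)\le A'\sigma_\mu$ for some $A'=A'(M,\gamma,\zeta)$, and the first claim follows from Theorem 1(a).

For the second claim, use the first bound of Theorem 1(a) when $\sigma_\mu\le n$. Otherwise use the second bound and Jensen's inequality. For the half-Cauchy distribution, both $E\{\sigma_\mu I(\sigma_\mu\le n)\}$ and $nE\{\log(2+A'\sigma_\mu)I(\sigma_\mu>n)\}$ are $O(\log n)$. □

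This has a direct meaning for prediction. Suppose that pairs of new patients arrive indefinitely, and we learn after each pair which member failed first. Let $p_j$ and $\widehat p_j$ be the predictive probabilities for pair $j$, obtained by sequentially updating $\Pi_\Lambda$ and $\Pi_{\rm PL}$. The data processing inequality, the chain rule, and Pinsker's inequality give
$$
\sum_{j=1}^\infty E(\widehat p_j-p_j)^2\le\Delta(\Pi)/2.
$$
Thus CoxBART's expected excess Brier score over the oracle, summed over the entire future, is $O(\log^3n)$.

### 4.2 High-Dimensional Linear Models

Let $g(x)=x^\top\beta$ with $\beta\sim\mathrm{Normal}(0,I_P)$. We assume only that $\|X_i\|_2\le1$. Let $\widehat\beta_\Lambda$ and $\widehat\beta_{\rm PL}$ be the two posterior means, and let $I_j$ be any interval for $\beta_j$ with probability $1-\alpha$ under $\Pi_{\rm PL}(\cdot\mid\mathcal D)$.

**Corollary 2.** *Set $\kappa=2\Delta(\Pi)(P+n)/P^2$. Then*
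$$
E\|\widehat\beta_{\rm PL}-\beta\|_2^2\le(1+\kappa)\,E\|\widehat\beta_\Lambda-\beta\|_2^2,\qquad \frac1P\sum_{j=1}^P|\Pr(\beta_j\in I_j)-(1-\alpha)|\le2\kappa^{1/4}.
$$
*Moreover, $\kappa\to0$ uniformly over designs, baselines, and censoring times whenever $P/(\sqrt n\log^{5/4}n)\to\infty$.*

*Proof.* Since $E\|g\|\le\sqrt{2\log(2n)}$, Theorem 1 gives $\Delta=O(\log^{5/2}n)$. This proves the last claim.

The function $\log\mathrm{PL}$ is concave, so $\Pi_{\rm PL}$ has a density $e^{-V}$ with $\nabla^2V\succeq I_P$. Any such law $\nu$ satisfies $\mathcal W_2^2(\mu,\nu)\le2\,\mathrm{KL}(\mu\|\nu)$ for all $\mu$, where $\mathcal W_2$ is the Wasserstein distance (Otto and Villani, 2000). Hence the $\mathcal W_2$ distances $w_j$ between the $j$th marginals of the two posteriors satisfy $\sum_jEw_j^2\le2\Delta$.

The gradient of the oracle's log posterior density is $U=-\beta+\sum_iX_i(\delta_i-\theta_iY_i)$. Given $\beta$, the residuals $\delta_i-\theta_iY_i$ are independent, with mean zero and variance at most one. So $E\|U\|_2^2\le P+n$. Integration by parts gives $E(\widehat\beta_\Lambda-\beta)^\top U=P$, and therefore $E\|\widehat\beta_\Lambda-\beta\|_2^2\ge P^2/(P+n)$. The excess risk of $\widehat\beta_{\rm PL}$ equals $E\|\widehat\beta_{\rm PL}-\widehat\beta_\Lambda\|_2^2\le2\Delta$, which proves the first inequality.

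The oracle's $j$th marginal density is bounded by half its total variation, and hence by $h_j=\frac12E(|U_j|\mid\mathcal D)$. If $d_j$ is the Kolmogorov distance between the two marginals, the area between their distribution functions is at least $d_j^2/(2h_j)$. Thus $d_j^2\le2h_jw_j$, and Cauchy–Schwarz gives $\sum_jEd_j^2\le P\sqrt\kappa$. The coverage error of $I_j$ is at most $2Ed_j$, which proves the second inequality. □

## 5 Discussion

We have shown that exact knowledge of the baseline hazard is worth only polylogarithmically many nats about the regression function, and we have found the worst case. For models centered on a prior guess, this limits what can be learned about $g$ from guessing the baseline well.

Theorems 1 and 2 hold at each fixed $g$. The comparison of posteriors and its corollaries are averages over the prior, and do not assert frequentist coverage at each $g$. The proofs also use a continuous baseline, time-constant covariates, and a common time origin. For fixed $B$ and unlimited follow-up we have determined the order of the loss, but its exact constant remains open.

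## A Auxiliary Results

Throughout the appendix, $L=\log n$ and $n$ is sufficiently large. Neither the threshold for $n$ nor any $o(1)$ term depends on $g$, $t$, or the $c_i$. The symbol $\lesssim$ hides an absolute constant. We use the elementary bounds
$$
\ell(x,y)\le\frac{(x-y)^2}{y},\qquad \ell(x,y)\le\frac{(x-y)^2}{2\min(x,y)},\qquad \ell(x,y)\le y\ \text{ if }x\le y. \tag{1}
$$

For $p\ge1$, let $\varphi_p(x)=\sup_{0<u\le1}u^pe^{-xu}$. This equals $e^{-x}$ for $x\le p$ and $\{p/(ex)\}^p$ for $x>p$. It is nonincreasing in both $p$ and $x$, and $x\varphi_p(x)\le pe^{-p}$ for $x\ge p$.

At time $t$, put $x_i=\theta_it$ and $\mathcal A_t=\{i:c_i\ge t\}$, and define
$$
F=\sum_{i\in\mathcal A_t}x_ie^{-x_i}=t\,E_gR_g(t),\qquad F_p=\sum_{i\in\mathcal A_t}x_i\varphi_p(x_i).
$$
Then $F\le F_p\le n/e$.

For $p,v\ge1$, a *$(p,v)$-kernel* is a real function $K$ on $(0,1)$ with
$$
\int_0^1K(u)^2u^{-p}\,du\le v,\qquad |K(u)|\le v\,u^{(p-1)/2}.
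$$
Its forecast is
$$
\widehat R(t)=\frac{Z(t)_++v}{t},\qquad Z(t)=\sum_{i\in\mathcal A_t}K(T_i/t)\,I(T_i<t).
$$
This is predictable, because every failure in $\mathcal A_t$ before time $t$ is observed. We use it only on compact subintervals of $(0,\infty)$, where it lies between positive constants. Its bias is
$$
F-E_gZ=\bar b=\sum_{i\in\mathcal A_t}b(x_i),\qquad b(x)=x\Big\{e^{-x}-\int_0^1K(u)e^{-xu}\,du\Big\}.
$$
Let $w=\max\{1,\min(2L,\max_ix_i)\}$. We call $K$ *admissible* for $g$ at time $t$ if
$$
F_p\le(1+L^{-1})F+1,\qquad \bar b^{\,2}\le F+1,\qquad w\le v. \tag{2}
$$

**Lemma 1.** *If $K$ is admissible at $t$, then $t\,E_g\ell\{R_g(t),\widehat R(t)\}\lesssim v$. If also $L^{7/4}\le v\le L^2$ and $F\ge L^3/e$, then this quantity is at most $\{1+o(1)\}v/2$.*

*Proof.* Put $S=tR_g(t)$ and $\widehat S=Z_++v$, so that the quantity of interest is $E\ell(S,\widehat S)$. Both $S$ and $Z$ are sums of independent terms.

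For $k=2,6$, the $k$th moments of the terms of $S$ sum to
$$
\sum_{i\in\mathcal A_t}x_i^ke^{-x_i}\le w^{k-1}(F+1). \tag{3}
$$
Indeed, terms with $x_i>w$ occur only if $w=2L$, and they contribute at most $n(2L)^ke^{-2L}\le1$. The terms of $Z$ are bounded by $v$, and their second moments sum to at most $vF_p$.

Set $D=|S-F|+|Z-F|+v$. Rosenthal's (1970) inequality states that $E|\sum(\xi_i-E\xi_i)|^6\lesssim(\sum E\xi_i^2)^3+\sum E\xi_i^6$ for independent $\xi_i$. Together with (2) and (3), this gives
$$
ED^6\lesssim\{v(F+v)\}^3,\qquad (ED^2)^{1/2}\le\sqrt{vF_p}+(\sqrt w+1)\sqrt{F+1}+v. \tag{4}
$$
Each of $|S-F|$, $|\widehat S-F|$, and $|S-\widehat S|$ is at most $D$. In particular $\ell(S,\widehat S)\le D^2/v$, which proves the first claim when $F\le32v$.

If $F>32v$, let $\gamma=(v/F)^{1/5}<1/2$. On $\{D\le\gamma F\}$, both $S$ and $\widehat S$ are at least $(1-\gamma)F$. On the complement, $D^2\le D^6/(\gamma F)^4$. By (1),
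$$
E\ell(S,\widehat S)\le\frac{ED^2}{2(1-\gamma)F}+\frac{ED^6}{v\gamma^4F^4}\le\frac{ED^2}{2(1-\gamma)F}+O(\gamma v)\lesssim v.
$$
Under the additional hypotheses, $\gamma\to0$, and (4) gives $ED^2\le\{1+o(1)\}vF$. □

A *cell* is an interval $(t'/e,t']$, so that $\int dt/t=1$ over it. By Lemma 1, a kernel that is admissible throughout a cell has cost $\lesssim v$ on it. The next lemma gives the constant $1/2$ even where $F$ is small.

**Lemma 2.** *Fix a cell and a $(p,v)$-kernel with $L^{7/4}\le v\le L^2$. There is a list of $e^{o(v)}$ forecasts on the cell with the following property. For every $g$ for which the kernel is admissible throughout the cell, some member of the list has cost at most $\{1+o(1)\}v/2$ there.*

*Proof.* Divide $(t'/e,t']$ into $N=\lceil L^{3/2}\rceil$ equal subintervals. On each one, allow either the kernel forecast or a constant $h/t'$ with $h\in\{1,\dots,\lfloor L^3\rfloor+1\}$. The logarithm of the number of choices is $O(L^{3/2}\log L)=o(v)$.

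The function $f(t)=E_gR_g(t)$ is nonincreasing. On a subinterval $(a,a']$ with $t'f(a)\le L^3$, take $h=\lfloor t'f(a)\rfloor+1$. Then $\widehat R\ge\max\{f(t),1/t'\}$, and (1) and (3) give
$$
E_g\ell(R_g,\widehat R)\le\frac{\operatorname{Var}R_g(t)}{\widehat R}+\widehat R-f(t)\le O(L/t)+f(a)-f(a')+1/t'.
$$
By telescoping, these subintervals together cost at most $O(L)+L^3/N+1=o(v)$.

Use the kernel on the other subintervals. On all but at most one of them, $F\ge L^3/e$ throughout, so the second bound of Lemma 1 applies. The remaining subinterval costs $O(v/N)$. □

**Lemma 3.** *Let $p\ge1$. Let $\lambda_1,\dots,\lambda_k$ be a multiset of complex numbers that is closed under conjugation and has $\Re\lambda_j>-(p+1)/2$. Suppose that $v=\sum_j(2\Re\lambda_j+p+1)\ge1$. Then there is a $(p,v)$-kernel $K$ such that, for $\Re\lambda>-(p+1)/2$,*
$$
G(\lambda):=1-\int_0^1K(u)u^\lambda\,du=\prod_{j=1}^k\frac{\lambda-\lambda_j}{\lambda+\bar\lambda_j+p+1}.
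$$

*Proof.* Let $V\subset L^2((0,1),u^pdu)$ be spanned by the functions $u^{\lambda_j}(\log u)^r$, with $r$ less than the multiplicity of $\lambda_j$. Let $\psi\in V$ represent evaluation at $u=1$. It is real because $V$ is closed under conjugation. Set $K(u)=u^p\psi(u)$.

Direct integration shows that $G$ is a monic polynomial of degree $k$ divided by $\prod_j(\lambda+\bar\lambda_j+p+1)$. By the reproducing property, $G$ vanishes at each $\lambda_j$ with the required multiplicity. This proves the product formula. It follows that
$$
\int_0^1K^2u^{-p}\,du=\|\psi\|^2=\psi(1)=\lim_{\lambda\to+\infty}\lambda\{1-G(\lambda)\}=v.
$$
For $0<a<1$ we have $\psi(a\,\cdot)\in V$, so $|\psi(a)|\le\|\psi\|\,\|\psi(a\,\cdot)\|\le v\,a^{-(p+1)/2}$. This is the pointwise bound on $K$. □

The choice $\lambda_j=j-1$ gives the *polynomial kernel* with parameters $(p,k)$, for which $v=k(k+p)$. It satisfies $\int Kh=h(1)$ for polynomials $h$ of degree less than $k$. Taylor's theorem and $k!\ge(k/e)^k$ then give
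$$
|b(x)|\le(1+v)\,x\,(ex/k)^k. \tag{5}
$$

## B Proof of Theorem 1

We prove (b) first. Fix $\eta\in(0,1/100)$. The threshold for $n$ and the $o(1)$ terms may now depend on $\eta$. For each integer $m\ge1$, we construct a finite list of forecasts that contains a good one for every $g$ with $\|g\|\le m$. All bounds are uniform in $m$.

Put $t_j=Le^{j-m}$ and $J=\lceil2m+\log(2+2m/L)\rceil$. We use the cells $(t_{j-1},t_j]$ for $-\lceil2L\rceil\le j\le J$.

Outside these cells, take $\widehat R=ne^m\ge R_g$. The first cell begins before $e^{-m}/n$, so by (1) the initial interval costs at most $1$. Since $t_J\ge2(L+m)e^m$, the final interval costs at most
$$
ne^m\int_{t_J}^\infty P_g(Y_*\ge t)\,dt\le n^2e^{2m}\exp(-t_Je^{-m})\le1.
$$

**Step 1: early cells.** Let $j=-s\le0$. On this cell, $x_i\le y:=Le^{-s}$. Use a polynomial kernel with $p=\max(1,y)$, so that $F_p=F$ and $w\le p\le v$. By (5), $|\bar b|\le Fe^y(1+v)(ey/k)^k$. Since $F\le n$, the kernel is admissible provided that
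$$
e^y(1+v)(ey/k)^k\le n^{-1/2}. \tag{6}
$$
Take $k=\lceil8L/(1+s)\rceil$. Then $v\lesssim L^2/(1+s)^2$, and
$$
\log\{k/(ey)\}\ge1+s-\log(1+s)\ge(1+s)/2.
$$
Hence $(ey/k)^k\le n^{-4}$, and (6) holds because $e^y\le n$. So cell $-s$ has cost
$$
\lesssim L^2/(1+s)^2, \tag{7}
$$
and the early cells together cost $O(L^2)$.

**Step 2: a kernel that is always admissible.** Take the polynomial kernel with $p=4L+1$ and $k=\lceil e^2p\rceil$. Then $w\le v\lesssim L^2$ and $F_p\le F+npe^{-p}\le F+1$.

For $x\le p$, (5) gives $|b(x)|\le(1+v)pe^{-k}$. For $x>p$, the bound $|K(u)|\le vu^{2L}$ gives
$$
|b(x)|\le(1+v)\,x\varphi_{2L}(x)\le(1+v)\,2Ln^{-2}.
$$
Thus $|\bar b|\le1$, and this kernel costs $O(L^2)$ on any cell.

**Step 3: a kernel with the sharp constant.** We place the zeros of $G$ so that $|G|$ is small at the frequencies where the gamma function is large, as in Wiener's causal filter. Set
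$$
q=\eta L,\qquad p=4q-1,\qquad W=\lceil(1+18\sqrt\eta)L/\pi\rceil\le L.
$$
Apply Lemma 3 to the points $-2q+\frac14+\mathrm ih$, $h\in\mathbb Z$, with multiplicities $(W-|h|)_+$. This gives $v=W^2/2$. We claim that the kernel is admissible at any time at which
$$
F_q\le(1+L^{-1})F+1. \tag{8}
$$
Since $F_p\le F_q$ and $w\le2L\le v$, only the bias needs to be checked.

Let $z=r+\mathrm i\omega$ with $0<r\le q$, and put $d=2q-r\in[q,2q]$. The product formula and $\log(1-a)\le-a$ give
$$
\log|G(-z)|\le-\frac12\sum_h(W-|h|)_+\frac{d}{(d+\frac14)^2+(\omega+h)^2}.
$$
Keep only the terms with $|\omega+h|\le\sqrt\eta L$. Their multiplicities are at least $(W-|\omega|-\sqrt\eta L)_+$. By comparison with an integral, their fractions sum to at least $\pi-4\sqrt\eta-O(1/q)\ge\pi-5\sqrt\eta$. Therefore
$$
\log|G(-z)|\le-\tfrac\pi2(W-|\omega|)_++5\sqrt\eta L. \tag{9}
$$

Next, the product formula for the gamma function gives
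$$
\log\frac{|\Gamma(z)|}{\Gamma(r)}=-\frac12\sum_{l\ge0}\log\Big\{1+\frac{\omega^2}{(r+l)^2}\Big\}\le-\frac12\int_r^\infty\log\Big(1+\frac{\omega^2}{a^2}\Big)da\le-\frac\pi2|\omega|+2\sqrt{r|\omega|}. \tag{10}
$$
Here we used that the integral over $(0,\infty)$ equals $\pi|\omega|$, and that $\frac12\log(1+a^2)\le\sqrt a$. Note also that $2\sqrt{r|\omega|}\le\sqrt\eta(L+|\omega|)$.

Mellin inversion states that $e^{-x}=(2\pi)^{-1}\int\Gamma(z)x^{-z}\,d\omega$. Since $|K(u)|\le vu^{2q-1}$, Fubini's theorem applies and gives
$$
b(x)=\frac{x}{2\pi}\int_{-\infty}^\infty\Gamma(z)\,x^{-z}\,G(-z)\,d\omega.
$$
By (9) and (10),
$$
|\Gamma(z)G(-z)|\le\Gamma(r)\exp\{-\tfrac\pi2\max(W,|\omega|)+\sqrt\eta|\omega|+6\sqrt\eta L\}.
$$
Integrating over $\omega$,
$$
|b(x)|\le\rho\,\Gamma(r)\,x^{1-r},\qquad \rho=Le^{-\pi W/2+7\sqrt\eta L}\le L\,n^{-1/2-2\sqrt\eta}.
$$

We now distinguish three ranges of $x$.

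- For $x>q$, take $r=q$ and use $\Gamma(q)x^{-q}\le(q/x)^q=e^q\varphi_q(x)$.
- For $n^{-2}\le x\le q$, take $r=1/L$ and use $\Gamma(r)x^{-r}\le e^2L\le e^2Le^q\varphi_q(x)$.
- For $x<n^{-2}$, use $|b(x)|\le(1+v)x$.

Since $e^2Le^q\rho\le n^{-1/2}/4$ for large $n$, we obtain
$$
|\bar b|\le\frac{F_q}{4\sqrt n}+\frac{1+v}{n}.
$$
Under (8), $F_q\le2(F+1)$. As $F+1\le n$, it follows that $|\bar b|\le\sqrt{F+1}$, which proves the claim.

**Step 4: condition (8) holds on most cells.** The function
$$
\Psi(t)=\frac{1+F_q(t)}{t}=\frac1t+\sum_{i\in\mathcal A_t}\theta_i\varphi_q(\theta_it)
$$
is nonincreasing and lies between $1/t$ and $n/t$. Call cell $j\in\{1,\dots,J\}$ *steep* if $\Psi(t_{j-2})>e^{q/4}\Psi(t_j)$. By telescoping,
$$
\sum_{j=1}^J\log\frac{\Psi(t_{j-2})}{\Psi(t_j)}\le2\log\frac{\Psi(t_{-1})}{\Psi(t_J)}\le2(L+J+1).
$$
So at most $8(L+J+1)/q$ cells are steep.

We have $-d\log\varphi_q(x)/d\log x=\min(x,q)$. Hence $\varphi_q(x)\le e^{-q/2}\varphi_q(x/e)$ for $x>q$. For $t$ in a cell that is not steep, $\mathcal A_t\subset\mathcal A_{t/e}$ gives
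$$
\frac{F_q-F}{t}\le\sum_{i\in\mathcal A_t:\,x_i>q}\theta_i\varphi_q(x_i)\le e^{-q/2}\Psi(t/e)\le e^{-q/4}\Psi(t).
$$
Thus $F_q+1\le(F+1)/(1-e^{-q/4})$, which implies (8).

**Step 5: assembly.** On each cell $j\ge1$, allow the forecast from Step 2 and the list that Lemma 2 provides for the kernel from Step 3. Splice these choices in all possible ways, and divide the weight $2^{-m}$ equally among the resulting forecasts. There are $\exp\{J\cdot o(L^2)\}$ of them, and the list does not depend on $g$.

Given $g$, take $m=\lfloor\|g\|\rfloor+1$. Select the forecast of Step 2 on steep cells and that of Lemma 2 on the others. Since $J\le(2+1/L)m+2$, Proposition 2 gives
$$
\begin{aligned}
\mathrm{KL}(P_g\|Q_g)&\le m\log2+O(L^2)+\{1+o(1)\}\frac{JW^2}{4}+O\Big\{\frac{L^2(L+J+1)}{\eta L}\Big\}\\
&\le\{(1+18\sqrt\eta)^2+o(1)\}\frac{mL^2}{2\pi^2}+O(L^2/\eta).
\end{aligned}
$$
Taking $\eta$ small in terms of $\epsilon$ proves (b).

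For (a), consider also the forecasts $\widehat R_a(t)=\sum_ie^{a_i}I(Y_i\ge t)$ for $a\in\mathbb Z^n$, with weights proportional to $\prod_i(1+|a_i|)^{-2}$. When $a_i=\lceil g(X_i)\rceil$, we have $R_g\le\widehat R_a\le eR_g$. The cost is then at most $eE_g\int R_g\,dt=eE_g\sum_i\delta_i\le en$. Hence, for all $n$, there is a completion with $\mathrm{KL}(P_g\|Q_g)\lesssim n\log(2+\|g\|)$.

For $n$ below the threshold in (b) with $\epsilon=1$, this already proves (a). For larger $n$, average this completion with the one from (b), at an additional cost of $\log2$. □

## C Proof of Theorem 2

Fix $\epsilon\in(0,1)$ and $m=\lceil B\rceil$, and use the cells of Appendix B. Only times $t\le\tau$ contribute to the cost. For large $n$, these lie in the initial interval or in early cells $j=-s$ with $y=Le^{-s}\le e^{m+1}\tau$. On such cells, $y$ and $p=\max(1,y)$ are bounded, and $s\ge\log L-O(1)$.

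For $s>\log^2L$, use the forecasts of Step 1. By (7), their total cost is $O(L^2/\log^2L)$.

For $s\le\log^2L$, use instead the polynomial kernel with $k=\lceil(1+\epsilon)L/(2s)\rceil$. Uniformly over these cells, $v=\{1+o(1)\}k^2\in[L^{7/4},L^2]$, and
$$
k\log\{k/(ey)\}=k\{s-\log s+O(1)\}=\{1+\epsilon+o(1)\}L/2.
$$
So (6) holds and Lemma 2 applies. Give equal weights to all the spliced forecasts. By Proposition 2,
$$
\sup_{\|g\|\le B}\mathrm{KL}(P_g\|Q_g)\le\{1+o(1)\}\sum_{s\ge\log L-O(1)}\frac{(1+\epsilon)^2L^2}{8s^2}+O\Big(\frac{L^2}{\log^2L}\Big)=\{(1+\epsilon)^2+o(1)\}\frac{L^2}{8\log L}.
$$
Since $\epsilon$ is arbitrary, the theorem follows. □

## D Proof of Theorem 3

The upper bounds follow from Proposition 1 and Theorems 1 and 2.

For the lower bounds, take distinct $X_i$ and a common censoring time $c_i=\tau\le\infty$. The prior draws a vector $u$ with independent uniform coordinates, and then draws $\theta_1,\dots,\theta_n$ independently from a distribution $H_u$ on $[e^{-B},e^B]$.

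Suppose that subjects $i_1,\dots,i_d$ fail, in that order. Then $\mathrm{PL}(g)$ is the probability that these are the first $d$ draws in sampling without replacement with weights $\theta_i$. By exchangeability, its expectation under $H_u^{\otimes n}$ is $(n-d)!/n!$ for every $u$. Hence the partial-likelihood posterior of $u$ equals its prior.

The ratio of the two posteriors of $(u,g)$ does not depend on $u$, so including $u$ does not change their divergence. Passing to the marginals of $u$ shows that $\Delta(\Pi)$ is at least the mutual information $I(u;\mathcal D)$.

Suppose that each $u_j$ is uniform on an interval of length $a$ and has an estimator with mean squared error at most $\sigma_j^2$. Subadditivity of entropy and the Gaussian maximum entropy bound give
$$
\Delta(\Pi)\ge I(u;\mathcal D)\ge\sum_j\log\frac{a}{\sqrt{2\pi e}\,\sigma_j}. \tag{11}
$$

**Bounded follow-up.** Here $A$ denotes constants depending only on $B$ and $\tau$. Let $J=\lfloor L/(2\log L)\rfloor$, and let $u_1,\dots,u_J$ be uniform on $[-1/J,1/J]$. Let $H_u$ have density $1+\sum_ju_j\mathsf P_j$ relative to the uniform law on $[e^{-B},e^B]$. Here $\mathsf P_j$ is the Legendre polynomial on that interval, so $|\mathsf P_j|\le1$ and its coefficients are bounded by $A^j$. Thus $u_j=(2j+1)\int\mathsf P_j\,dH_u$ is a linear combination of the moments $\mu_0,\dots,\mu_j$ of $H_u$, with coefficients bounded by $A^j$.

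Given $u$, the $T_i$ are independent with common survival function
$$
S_u(t)=\int e^{-\theta t}\,H_u(d\theta)=\sum_{l\ge0}\frac{(-1)^l\mu_l}{l!}\,t^l.
$$
On $[0,\tau]$, its Taylor polynomial $S_u^\circ$ of degree $2J-1$ has error at most $(e^B\tau)^{2J}/(2J)!=n^{-1+o(1)}$.

Project the empirical survival function onto the polynomials of degree less than $2J$ in $L^2[0,\tau]$. The result differs from $S_u^\circ$ by $O(n^{-1/2})$ in root mean square norm. Expanding in Legendre polynomials shows that each coefficient of a polynomial of this degree is at most $A^J$ times its norm. So $\mu_l$ can be estimated with root mean squared error at most $A^J\,l!\,n^{-1/2}$.

Since $j!\le L^j$ for $j\le J$, we may take $\sigma_j=A^JL^jn^{-1/2}$ in (11). This gives
$$
\Delta(\Pi)\ge\frac{JL}{2}-\frac{J(J+1)}{2}\log L-O(J^2)=\{1-o(1)\}\frac{L^2}{8\log L}.
$$

**Unlimited follow-up.** Let $\tau=\infty$, $J=\lfloor BL/\pi^2\rfloor$, and $\omega_j=\pi j/B$. Let $u_j$ and $u_j'$, for $j\le J$, be uniform on $[-1/(2J),1/(2J)]$. Given these, let $\log\theta_i$ have density
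$$
\frac1{2B}\Big\{1+\sum_{j=1}^J(u_j\cos\omega_jy+u_j'\sin\omega_jy)\Big\},\qquad |y|\le B.
$$
The variable $\theta_iT_i$ is standard exponential and independent of $\theta_i$. Therefore
$$
E(T_i^{-\mathrm i\omega_j}\mid u,u')=\Gamma(1-\mathrm i\omega_j)\,\frac{u_j+\mathrm iu_j'}{2}.
$$
Also $|\Gamma(1-\mathrm i\omega)|^2=\pi\omega/\sinh(\pi\omega)\ge e^{-\pi\omega}$ for $\omega>0$. The sample mean of $2T_i^{-\mathrm i\omega_j}/\Gamma(1-\mathrm i\omega_j)$ thus estimates each of $u_j$ and $u_j'$ with mean squared error at most $4e^{\pi\omega_j}/n$. Applying (11) to all $2J$ coordinates,
$$
\Delta(\Pi)\ge\sum_{j=1}^J\Big(L-\frac{\pi^2j}{B}\Big)-O(J\log J)\ge\frac{BL^2}{2\pi^2}-L-O\{BL\log(BL)\}.
$$
This is $\{1-o(1)\}BL^2/(2\pi^2)$, both for fixed $B$ and when $B\to\infty$ with $\log B=o(L)$. □
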